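\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\X}{{\bigcirc}}
\newcommand{\Y}{{\ominus}}
\newcommand{\U}[1]{\mathbin{\mathcal{U}^{#1}}}
\newcommand{\Si}[1]{\mathbin{\mathcal{S}^{#1}}}
\newcommand{\fch}{\overrightarrow{\chi}}
\newcommand{\bch}{\overleftarrow{\chi}}
\newcommand{\call}{\mathbf{call}}
\newcommand{\ret}{\mathbf{ret}}
\newcommand{\intl}{\mathbf{i}}
\newcommand{\Fut}{\mathrm{Fut}}
\newcommand{\Past}{\mathrm{Past}}

\title{Operator Precedence Temporal Logic on Finite Words:\\
Short Proofs for Model Checking and Expressiveness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chiari, Mandrioli and Pradella introduced the temporal logic OPTL for operator precedence languages. They showed that the nested word logic NWTL translates into OPTL with linear growth, and that the finite models of an OPTL formula $\varphi$ are accepted by an operator precedence automaton with $2^{O(|\varphi|)}$ states. We give short, self-contained proofs of both results. The main observation is that every temporal operator of OPTL amounts to a regular condition on the list of right neighbours, or of left neighbours, of a position, and that an operator precedence automaton can scan all these lists in one run. Six regular expressions and three transition rules then cover the whole logic, past and hierarchical operators included, over any precedence matrix.
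\end{abstract}

\section{Introduction}

Automata-based model checking rests on a translation of formulas into automata. For linear temporal logic (LTL), the automaton guesses which subformulas hold at each position and compares neighbouring guesses \cite{WVS83}. The method extends to nested words, where a position has at most one further neighbour, and gives automata of exponential size for the logic NWTL \cite{AAB08}. Floyd's \emph{operator precedence languages} \cite{Flo63} strictly include the visibly pushdown languages underlying NWTL \cite{CM12}, and they have their own automata (OPAs) and monadic second order (MSO) logic \cite{LMPP15}. In their words, however, one position may be related to unboundedly many others.

Chiari, Mandrioli and Pradella \cite{CMP18} designed \emph{operator precedence temporal logic} (OPTL) for this setting. Their two results are a linear embedding of NWTL into OPTL, and an exponential translation of OPTL into OPAs on finite words. The embedding relies on four structural properties, stated there without proof. The automaton is built one operator at a time. Matching next takes two auxiliary symbols and four rules, one hierarchical until takes two more symbols and five rules, and matching back and the other three hierarchical operators are left to analogy. The journal version \cite{CMP20} also treats infinite words. Later work develops the more expressive logic POTL \cite{CMP19,CMP22} and its automata \cite{CMPP23,PBC26}. To our knowledge these constructions keep the operator-by-operator design, although our detailed comparison is with \cite{CMP18} only.

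Here we derive both results from one lemma on the parser. Call an \emph{arc} a pair of positions that are adjacent or form the context of a chain. The parser visits every arc once. When a pop brings it to the arc $(i,j)$, an OPA has two states at hand: that of the preceding arc leaving $i$, and that of the preceding arc entering $j$. It can therefore run one finite automaton along the arcs leaving each position, and another along the arcs entering it. Nothing more is needed for OPTL. There are no auxiliary operators, the transition rules mention no temporal operator, and past and future are handled by the same regular expressions. A single correctness argument serves all twelve kinds of operator.

Several ingredients are borrowed. Guessing subformulas goes back to \cite{WVS83}, and the view of summary paths as shortest paths is in \cite{AAB08}. The encoding of nested words, the expansion law for summary until and, up to small changes, the translation of NWTL formulas come from \cite{CMP18}. Parts (b) and (d) of Lemma~\ref{lem:parser} are essentially the properties of chains listed in \cite{CMP19}. Finite automata reading the left and right neighbours of a position are familiar from head automaton grammars \cite{Als96,ES99}. The closest technique for OPAs is Pradella's \cite{Pra26}, where an OPA runs a finite automaton along the children of each node of the syntax tree. Using one fixed automaton per modality is the method of Gastin and Kuske \cite{GK03} for MSO-definable logics; we write ours down directly and need no MSO characterization. No proof below depends on a cited result.

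Section~\ref{sec:opl} recalls OPAs and proves the lemma on the parser, and Section~\ref{sec:optl} recalls OPTL. Section~\ref{sec:nw} proves the embedding of NWTL. Section~\ref{sec:mc}, which is independent of it, builds the automaton. Like the construction of \cite{CMP18}, it concerns finite words; we do not pursue the hints given there for $\omega$-automata. Section~\ref{sec:concl} concludes.

\section{Operator Precedence Words and Automata}\label{sec:opl}

An \emph{operator precedence matrix} (OPM) over a finite alphabet $\Sigma$ is a partial map $M$ from $(\Sigma\cup\{\#\})^2$ to $\{\lessdot,\doteq,\gtrdot\}$. The only relations allowed between the delimiter $\#$ and a letter $a$ are $\#\lessdot a$ and $a\gtrdot\#$. We put $\#\doteq\#$.\footnote{This entry is left implicit in \cite{CMP18} and fixed in this way in \cite{CMP22}. It keeps the outermost chain out of hierarchical paths, as \cite{CMP18} prescribes for maximal chains.}
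A word $w=a_1\dots a_n$ has positions $0,\dots,n+1$, with $a_0=a_{n+1}=\#$. For $i<j$ we call $M(a_i,a_j)$ the \emph{relation} of $(i,j)$, and write $i\lessdot j$, $i\doteq j$ or $i\gtrdot j$ accordingly.

\begin{definition}
The \emph{arcs} of $w$ are defined inductively. Every \emph{step} $(i,i+1)$ is an arc. If $\ell\ge1$, the pairs $(k_0,k_1),\dots,(k_\ell,k_{\ell+1})$ are arcs, and
\begin{equation}\label{eq:chain}
k_0\lessdot k_1\doteq\dots\doteq k_\ell\gtrdot k_{\ell+1},
\end{equation}
then $(k_0,k_{\ell+1})$ is an arc. The arcs that are not steps form the \emph{chain relation} $\chi$. The word is \emph{compatible} with $M$ if every arc has a relation.
\end{definition}

This is the usual definition of simple and composed chains, phrased in terms of their contexts. The \emph{right fan} of a position lists the arcs leaving it by increasing length. Its \emph{left fan} lists the arcs entering it, also by increasing length. Every fan begins with a step, except for the left fan of $0$ and the right fan of $n+1$, which are empty.

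The \emph{parser} keeps a stack of positions, initially holding just $0$, and a look-ahead position, initially $1$. It \emph{visits} $(i,j)$ when $i$ is on top and $j$ is the look-ahead. It halts at $(0,n+1)$. At any other pair it makes the following move, and blocks if the pair has no relation:
\begin{itemize}
\item \textbf{push}, if $i\lessdot j$: add a new entry holding $j$, and advance the look-ahead;
\item \textbf{shift}, if $i\doteq j$: replace $i$ by $j$ in the top entry, and advance the look-ahead;
\item \textbf{pop}, if $i\gtrdot j$: remove the top entry.
\end{itemize}
The first two moves \emph{read} $j$.

\begin{definition}
An \emph{operator precedence automaton} over $(\Sigma,M)$ has a finite set of states $Q$, initial and final sets $I,F\subseteq Q$, and relations $\delta_{\rm push},\delta_{\rm shift}\subseteq Q\times\Sigma\times Q$ and $\delta_{\rm pop}\subseteq Q^3$. A \emph{run} on $w$ follows the parser and changes state from $c$ to $c'$ at each move, as follows. A push reading $j$ needs $(c,a_j,c')\in\delta_{\rm push}$, and stores $c$ in the new entry. A shift reading $j$ needs $(c,a_j,c')\in\delta_{\rm shift}$, and leaves the stored state unchanged. A pop of an entry storing $e$ needs $(c,e,c')\in\delta_{\rm pop}$. The run is \emph{accepting} if it starts in $I$ and reaches $(0,n+1)$ in a state of $F$.
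\end{definition}

\begin{lemma}\label{lem:parser}
The parser reaches $(0,n+1)$ iff $w$ is compatible with $M$. In that case:
\begin{enumerate}
\item[(a)] It visits exactly the arcs, once each. The pairs reached by pops are those of $\chi$.
\item[(b)] An arc is last in its right fan iff its relation is not $\lessdot$, and last in its left fan iff its relation is not $\gtrdot$.
\item[(c)] The pop leading to $(i,j)$ is made at the preceding arc of the left fan of $j$. It removes the entry pushed at the preceding arc of the right fan of $i$.
\item[(d)] Arcs do not cross: if $(i,j)$ and $(k,h)$ are arcs and $i<k<j$, then $h\le j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Every visited pair is an arc, by induction on time. The first pair and the pairs reached by reading are steps. If a pop leads to $(k_0,k_{\ell+1})$, the removed entry was pushed at some $(k_0,k_1)$, shifted at $(k_1,k_2),\dots,(k_{\ell-1},k_\ell)$ and popped at $(k_\ell,k_{\ell+1})$, which is \eqref{eq:chain}.

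Conversely, from $(i,i+1)$ the parser reaches every arc $(i,j)$, by induction on $j-i$. Indeed, for an arc given by \eqref{eq:chain}, it reaches $(k_0,k_1)$, pushes, reaches $(k_1,k_2)$, and continues in this way to $(k_\ell,k_{\ell+1})$, where a pop uncovers $k_0$.

On a compatible word the parser therefore never blocks, and it halts after $n$ reads and at most $n$ pops. If it reaches $(0,n+1)$, it has visited all steps, hence all arcs, so the word is compatible. Each move either advances the look-ahead, or keeps it and decreases the top position. So no pair is repeated, which completes (a), and every fan is visited in order.

A position $1\le i\le n$ leaves the stack for good at the first shift or pop made with $i$ on top. After a push made with $i$ on top, $i$ is next on top when the pushed entry is popped. A position $1\le j\le n$ remains the look-ahead exactly as long as the moves are pops. This gives (b) and (c); for the positions $0$ and $n+1$ the argument for (c) is the same, and (b) is the convention on $\#$. Finally, when $(i,j)$ is visited, every $k$ with $i<k<j$ has left the stack and no look-ahead has exceeded $j$. This gives (d).
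\end{proof}

For example, with the usual arithmetic precedences, the word $e+e\times e$ is parsed along
\[
(0,1),\ (1,2),\ (0,2),\ (2,3),\ (3,4),\ (2,4),\ (4,5),\ (5,6),\ (4,6),\ (2,6),\ (0,6).
\]
The pop leading to $(2,6)$ is made at $(4,6)$ and retrieves the state stored at $(2,4)$.

\section{The Temporal Logic OPTL}\label{sec:optl}

\subsection{Syntax and Semantics}

\noindent\textbf{Syntax.} Let $AP$ be a finite set of atomic propositions, and let $M$ be an OPM over $\Sigma=2^{AP}$. Formulas are built from $AP$ with $\neg$, $\wedge$, the unary operators $\X,\Y,\X_\chi,\Y_\chi$, and the binary operators
\[
\mathcal U,\ \mathcal S,\qquad
\mathcal U^O,\ \mathcal S^O\quad(O\subseteq\{\lessdot,\doteq,\gtrdot\}),\qquad
\mathcal U^\uparrow,\ \mathcal S^\downarrow,\ \mathcal U^\downarrow,\ \mathcal S^\uparrow.
\]

\noindent\textbf{Semantics.} Formulas are evaluated at the positions $0,\dots,n+1$ of a compatible word, the two ends being labelled only by $\#$. Propositions, connectives and $\X,\Y,\mathcal U,\mathcal S$ are as in LTL, with $\X\psi$ false at $n+1$ and $\Y\psi$ false at $0$.

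Write $\fch(i,j)$ if $j$ is the largest position with $\chi(i,j)$, and $\bch(i,j)$ if $i$ is the smallest position with $\chi(i,j)$. The \emph{matching next} $\X_\chi\psi$ holds at $i$ if $\psi$ holds at a $j$ with $\fch(i,j)$. The \emph{matching back} $\Y_\chi\psi$ holds at $j$ if $\psi$ holds at an $i$ with $\bch(i,j)$.

The \emph{hierarchical} operators at $i$ refer to the sets
\[
H^+(i)=\{k : \chi(i,k),\ i\lessdot k\},\qquad H^-(i)=\{k : \chi(k,i),\ k\gtrdot i\}.
\]
The formula $\psi\U{\uparrow}\theta$ (resp.\ $\psi\U{\downarrow}\theta$) holds at $i$ if some member of $H^+(i)$ (resp.\ $H^-(i)$) satisfies $\theta$ and all smaller members satisfy $\psi$. The formula $\psi\Si{\downarrow}\theta$ (resp.\ $\psi\Si{\uparrow}\theta$) holds at $i$ if some member of $H^+(i)$ (resp.\ $H^-(i)$) satisfies $\theta$ and all larger members satisfy $\psi$.

\begin{definition}\label{def:summary}
Let $E$ be a set of steps, and $J$ a set of arcs no two of which leave the same position. The \emph{forward summary path} for $(E,J)$ from $i$ to $j\ge i$ starts at $i$. From $k<j$ it follows the arc of $J$ leaving $k$, if there is one and it ends at or before $j$. Otherwise it takes the step $(k,k+1)$, which must lie in $E$ for the path to exist. \emph{Backward} summary paths are the mirror image.
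\end{definition}

Let $E_O$ be the set of steps whose relation is in $O$. The \emph{summary until} $\psi\U{O}\theta$ holds at $i$ if some forward summary path for $(E_O,\fch)$ from $i$ has $\theta$ at its last position and $\psi$ at all the others. The \emph{summary since} $\psi\Si{O}\theta$ is defined in the same way from backward summary paths for $(E_O,\bch)$.

\subsection{Summary Paths and Arbitrary Paths}

\begin{lemma}\label{lem:paths}
If a path of arcs from $E\cup J$ leads from $i$ to $j$, then the forward summary path for $(E,J)$ from $i$ to $j$ exists and is a subsequence of it. The mirror statement holds for backward paths.
\end{lemma}

\begin{proof}
Use induction on $j-i$, the case $i=j$ being trivial. If $J$ contains an arc $(i,h)$ with $h\le j$, the given path first moves to $h$ or to $i+1$, and so passes through $h$ by Lemma~\ref{lem:parser}(d). Otherwise its first arc is the step $(i,i+1)\in E$, and we put $h=i+1$. In both cases $h$ is the second position of the summary path, and the induction hypothesis applies from $h$. The mirror statement follows because the absence of crossings is a symmetric property.
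\end{proof}

Hence the meaning of $\mathcal U^O$ is unchanged if we allow \emph{all} paths in $E_O\cup\fch$. Likewise, $\mathcal S^O$ may use all backward paths in $E_O\cup\bch$.

\section{Embedding Nested Word Temporal Logic}\label{sec:nw}

A finite \emph{nested word} $w$ has positions $U=\{1,\dots,n\}$ labelled by propositions, a set of \emph{calls}, a set of \emph{returns}, and a one-to-one relation $\mu$ matching some calls with later returns. It is required that
\begin{equation}\label{eq:nw}
\text{if $i\le j$, $i$ is a call and $j$ is a return, then $\mu(i,k)$ or $\mu(k,j)$ for some $k\in[i,j]$.}
\end{equation}
In particular no position is both a call and a return. Unmatched calls and returns are allowed.

NWTL \cite{AAB08} has $\top$, the propositions, tests $\mathtt{call}$ and $\mathtt{ret}$, the Boolean connectives, $\X$ and $\Y$, and operators $\X_\mu$ and $\Y_\mu$ that move along $\mu$. Its until $\mathcal U^\sigma$ and since $\mathcal S^\sigma$ both use the forward summary paths of Definition~\ref{def:summary}, with all steps allowed and $J=\mu$. For $\psi\U{\sigma}\theta$ the path starts at the current position, and for $\psi\Si{\sigma}\theta$ it ends there. In both cases $\theta$ holds at the other end and $\psi$ at all remaining positions. Everything is evaluated within $U$.

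Following \cite{CMP18}, encode $w$ as a word $w'$ by adding to each position a label $\call$, $\ret$ or $\intl$, according as it is a call, a return or neither. These labels determine the precedence relations:
\[
\begin{array}{r|cccc}
 & \call & \ret & \intl & \#\\ \hline
\call & \lessdot & \doteq & \lessdot & \gtrdot\\
\ret,\ \intl & \doteq & \gtrdot & \doteq & \gtrdot\\
\# & \lessdot & \lessdot & \lessdot & \doteq
\end{array}
\]
All entries are defined, so $w'$ is compatible.

\begin{lemma}\label{lem:nw}
For $i,j\in U$ with $j>i+1$, the conditions $\mu(i,j)$, $\fch(i,j)$ and $\bch(i,j)$ are equivalent.
\end{lemma}

\begin{proof}
Let $C_j$ consist of $0$ and the calls before $j$ that are not matched before $j$. Let $j$ be a return and $c=\max C_j$. Any call matched with $j$ lies in $C_j$, so $j$ is unmatched if $c=0$. If $c>0$, then $\mu(c,j)$: in \eqref{eq:nw}, $\mu(c,k)$ forces $k=j$ and $\mu(k,j)$ forces $k=c$.

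We claim that at $(j-1,j)$ the stack holds $C_j\cup\{j-1\}$. This is true for $j=1$. For the induction step let $j\in U$, and note that $j-1\in C_j$ iff $j-1$ is $0$ or a call. If $j$ is not a return, it is pushed when $j-1\in C_j$, and replaces $j-1$ otherwise. If $j$ is a return, then $j-1$ is first popped unless it lies in $C_j$. The parser is now at $(c,j)$, and $j$ replaces its matching call $c$, or is pushed if $c=0$. In every case the stack becomes $C_{j+1}\cup\{j\}$.

So the pairs visited within $U$ are the steps and the pairs of $\mu$. By Lemma~\ref{lem:parser}(a), $\chi(i,j)$ iff $\mu(i,j)$. At such a pair the parser shifts, removing $i$ and reading $j$, so no longer arc leaves $i$ or enters $j$.
\end{proof}

\begin{theorem}[{\cite[Theorem 4.1]{CMP18}}]\label{thm:nw}
Every NWTL formula $\varphi$ translates into an OPTL formula $\varphi'$ of length $O(|\varphi|)$ such that $(w,i)\models\varphi$ iff $(w',i)\models\varphi'$, for all finite nested words $w$ and all $i\in U$.
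\end{theorem}

\begin{proof}
The formula $u=\call\vee\ret\vee\intl$ holds exactly on $U$. Keep propositions and connectives, translate $\top,\mathtt{call},\mathtt{ret}$ as $u,\call,\ret$, and put\footnote{The guard $u$ does not appear in \cite{CMP18}. It prevents a witness from falling on a delimiter.}
\begin{align*}
(\X\psi)'&=\X(u\wedge\psi'), &
(\Y\psi)'&=\Y(u\wedge\psi'),\\
(\psi\U{\sigma}\theta)'&=\psi'\U{\lessdot\doteq\gtrdot}(u\wedge\theta'), &
(\psi\Si{\sigma}\theta)'&=\psi'\Si{\lessdot\doteq\gtrdot}(u\wedge\theta'),\\
(\X_\mu\psi)'&=\call\wedge\bigl(\call\U{\doteq}(\ret\wedge\psi')\bigr), &
(\Y_\mu\psi)'&=\ret\wedge\bigl(\ret\Si{\doteq}(\call\wedge\psi')\bigr).
\end{align*}
Each argument is used once, so the length is linear. Correctness is proved by induction on $\varphi$. All witnessing paths lie in $U$, since both their ends do. The first line is immediate.

For the second line, Lemma~\ref{lem:nw} shows that $\mu$ consists of arcs, so Lemma~\ref{lem:paths} lets both logics use arbitrary paths. By Lemma~\ref{lem:nw} again, these run in the same graph, formed by the steps and $\mu$.

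For the third line, consider a step that leaves a call or enters a return. Its relation is $\doteq$ iff it goes from a call to a return, that is, by \eqref{eq:nw}, iff it lies in $\mu$. So within $U$, a path for $\mathcal U^{\doteq}$ can move from a call exactly to its matching return, if there is one. The witness must end there, because a return does not satisfy $\call$. The case of $\Y_\mu$ is symmetric.
\end{proof}

The same proof covers nested $\omega$-words, if one drops position $n+1$ and keeps the definitions. The parser never blocks and cannot pop forever, so it reads every position. The arguments for Lemma~\ref{lem:parser}(a) and (d), and for fans being visited in order, are then unchanged, and we used no other part of that lemma.

\section{Model Checking: From Formulas to Automata}\label{sec:mc}

Fix a formula $\varphi$ with $m\le|\varphi|$ subformulas. A \emph{type} is a set $t$ of subformulas that respects the connectives: a subformula $\neg\psi$ is in $t$ iff $\psi\notin t$, and a subformula $\psi\wedge\theta$ is in $t$ iff $\psi,\theta\in t$. A type \emph{fits} $a\in\Sigma\cup\{\#\}$ if it agrees with $a$ on the propositions occurring in $\varphi$. A \emph{labelling} $\tau$ of a compatible word gives each position $i$ a type $\tau(i)$ that fits $a_i$. The \emph{true} labelling gives each position the set of subformulas that hold there.

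\medskip
\noindent\textbf{Operators as Regular Conditions.}
A labelling turns each fan into a word over the alphabet $\Delta$ of pairs (relation, type): replace every arc by its relation and the type of its other end. Let $R(i)$ and $L(i)$ be the words obtained from the right and left fans of $i$. Write $[\psi]$ for the set of letters whose type contains $\psi$, and $[\psi]_O$ for those among them whose relation is in $O$. Each temporal subformula $\gamma$ receives a language $K_\gamma\subseteq\Delta^*$:
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{c|c|c|l}
 & \text{future }\gamma & \text{past }\gamma & K_\gamma\\ \hline
1 & \X\psi & \Y\psi & [\psi]\,\Delta^*\\
2 & \X_\chi\psi & \Y_\chi\psi & \Delta^+\,[\psi]\\
3 & \psi\U{\uparrow}\theta & \psi\Si{\uparrow}\theta & \Delta\,[\psi]^*\,[\theta]\,\Delta^+\\
4 & \psi\Si{\downarrow}\theta & \psi\U{\downarrow}\theta & \Delta^+\,[\theta]\,[\psi]^*\,\Delta\\ \hline
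5 & \psi\U{}\theta & \psi\Si{}\theta & [\gamma]\,\Delta^*\\
6 & \psi\U{O}\theta & \psi\Si{O}\theta & [\gamma]_O\,\Delta^*\ \cup\ \Delta^+\,[\gamma]
\end{array}
\]
The \emph{equation} of $\gamma$, for a type $t$ and a word $x\in\Delta^*$, is
\begin{align*}
\gamma\in t&\iff x\in K_\gamma &&\text{in rows 1--4},\\
\gamma\in t&\iff \theta\in t\ \text{ or }\ (\psi\in t\text{ and }x\in K_\gamma) &&\text{in rows 5--6}.
\end{align*}
A labelling is \emph{consistent} if, at every position $i$, the pair $(\tau(i),R(i))$ satisfies the equations of all future subformulas, and $(\tau(i),L(i))$ satisfies those of all past subformulas.

\begin{lemma}\label{lem:truth}
The true labelling of a finite compatible word is its only consistent labelling.
\end{lemma}

\begin{proof}
We first check that the true labelling is consistent. The first arc of a fan is the step. The last arc, if different from the first, is the one selected by $\fch$ (right fan) or $\bch$ (left fan). This gives rows 1 and 2. By Lemma~\ref{lem:parser}(b), the remaining arcs list $H^+(i)$ in increasing order (right fan) or $H^-(i)$ in decreasing order (left fan). This gives rows 3 and 4. Rows 5 and 6 say that a witnessing path either stops at once, or takes one permitted arc and continues as a witnessing path. For row 6 this is valid by Lemma~\ref{lem:paths}.

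Next, any two consistent labellings agree on every subformula $\gamma$, by induction on $\gamma$. Propositions are fixed by the word. For connectives and for rows 1--4, membership of $\gamma$ is determined by that of its arguments. In rows 5 and 6 it also depends on membership of $\gamma$ itself, but only at larger positions for a future formula, and only at smaller ones for a past formula. A second induction, downwards from $n+1$ or upwards from $0$, concludes.
\end{proof}

\noindent\textbf{The Automaton.}
Each $K_\gamma$ is accepted by a nondeterministic finite automaton with at most four states, read off its expression. Determinize these automata and let $D$ be their product, which has at most $16^m$ states. Write $d$ for its initial state, and $p\cdot x$ for the state reached from $p$ on $x$. The state $p=d\cdot x$ tells which languages $K_\gamma$ contain $x$, so the equations for $(t,x)$ depend only on $t$ and $p$. Write $\Fut(t,p)$ if all the future equations hold, and $\Past(t,p)$ if all the past ones do.

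A state of the OPA $\mathcal A_\varphi$ describes the visited arc $(i,j)$. It is a tuple $\langle p,s,\odot,t,q\rangle$, where $s$ and $t$ are the types of $i$ and $j$, the symbol $\odot$ is the relation of the arc, and $p$ and $q$ are the states of $D$ after reading $R(i)$ and $L(j)$ up to and including this arc. Formally, the states are all such tuples that satisfy
\begin{equation}\label{eq:state}
\Fut(s,p)\ \text{ unless $\odot$ is $\lessdot$},\qquad\qquad
\Past(t,q)\ \text{ unless $\odot$ is $\gtrdot$}.
\end{equation}
Feeding one arc to both copies of $D$ is abbreviated by
\[
\llbracket p,s,\odot,t,q\rrbracket=\bigl\langle\, p\cdot(\odot,t),\ s,\ \odot,\ t,\ q\cdot(\odot,s)\,\bigr\rangle.
\]
The automaton is given below. The variables take all values for which the tuples are states, and the label of a pop is the stored state.
\[
\renewcommand{\arraystretch}{1.6}
\begin{array}{lll}
\text{initial} & \llbracket d,s,\odot,t,d\rrbracket & \text{if $s$ fits $\#$, $\Past(s,d)$, $\varphi\in t$;}\\
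\text{push} & \langle p,s,\lessdot,t,q\rangle\xrightarrow{\ a\ }\llbracket d,t,\odot,t',d\rrbracket & \text{if $t$ fits $a$;}\\
\text{shift} & \langle p,s,\doteq,t,q\rangle\xrightarrow{\ a\ }\llbracket d,t,\odot,t',d\rrbracket & \text{if $t$ fits $a$;}\\
\text{pop} & \langle p,s,\gtrdot,t,q\rangle\xrightarrow{\langle p',s',\lessdot,t',q'\rangle}\llbracket p',s',\odot,t,q\rrbracket; & \\
\text{final} & \langle p,s,\doteq,t,q\rangle & \text{if $t$ fits $\#$, $\Fut(t,d)$.}
\end{array}
\]

\begin{theorem}[{cf.\ \cite[Section 5]{CMP18}}]\label{thm:mc}
For every OPM $M$ over $2^{AP}$ and every OPTL formula $\varphi$, the OPA $\mathcal A_\varphi$ has at most $3\cdot2^{10|\varphi|}$ states. It accepts exactly the finite words $w$ that are compatible with $M$ and satisfy $(w,1)\models\varphi$, each by a unique run.
\end{theorem}

\begin{proof}
There are at most $16^m\cdot2^m\cdot3\cdot2^m\cdot16^m=3\cdot2^{10m}$ states. By Lemma~\ref{lem:parser}, only compatible words can be accepted, and an accepting run assigns one state to each arc. Fix a compatible word. For a labelling $\tau$ and an arc $(i,j)$, put
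\[
\rho_\tau(i,j)=\bigl\langle\, d\cdot x,\ \tau(i),\ M(a_i,a_j),\ \tau(j),\ d\cdot y\,\bigr\rangle,
\]
where $x$ and $y$ are the prefixes of $R(i)$ and $L(j)$ that end with this arc.

\emph{$\rho_\tau$ is an accepting run iff $\tau$ is consistent and $\varphi\in\tau(1)$.}
A step is first in both of its fans, so its tuple has the form demanded by the initial, push and shift rules. Any other arc extends each of its two fans by one letter. By Lemma~\ref{lem:parser}(c), this is exactly what the pop rule computes. The last arc $(0,n+1)$ has relation $\doteq$, and all types fit their letters. What remains is the condition $\varphi\in\tau(1)$ and the tests $\Fut$ and $\Past$. By Lemma~\ref{lem:parser}(b), condition \eqref{eq:state} applies these tests precisely at the end of each nonempty fan. The initial and final rules apply them to the two empty fans. Together the tests say that $\tau$ is consistent.

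\emph{Every accepting run is some $\rho_\tau$.}
The middle component of each state is the relation of its arc, since it must agree with the next move or with the final rule. By Lemma~\ref{lem:parser}(c), pops copy the left type along each right fan and the right type along each left fan. The move reading $j$ copies the type of $j$ from its left fan to its right fan. So all arcs meeting at a position $j$ give it the same type $\tau(j)$, and the rules check that it fits $a_j$. Once types and relations are fixed, the rules determine the two $D$-components at every move, so these are the ones of $\rho_\tau$.

By Lemma~\ref{lem:truth}, the only candidate for an accepting run is thus $\rho_\tau$ for the true labelling $\tau$, and it is one iff $(w,1)\models\varphi$.
\end{proof}

\noindent\textbf{Complexity.}
The number of states depends on neither $AP$ nor $M$. The transitions can be listed in time polynomial in $2^{|\varphi|}$ and $|\Sigma|$.

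\section{Conclusions}\label{sec:concl}

The linear embedding of NWTL and the exponential automaton for OPTL on finite words both follow from the fact that the parser enumerates the arcs of a word in the order of their fans. The proof of Theorem~\ref{thm:mc} uses the temporal operators only through the table of regular expressions and Lemma~\ref{lem:truth}. Automata for infinite words are not covered by this argument: there a right fan may be infinite or end with relation $\lessdot$, and the until equations may have several solutions. For that case we refer to \cite{CMP20}.

\end{document}
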